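# A Note on the Number of Smallest Percolating Sets on Hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the smallest percolating sets for $r$-neighbor bootstrap percolation on the hypercube $Q_d$. For every fixed $r\ge2$ there are $2^{(1/r+o(1))\binom dr}$ of them. We also find the exponent of the probability that a random set of density $2^{-\beta d}$ percolates, for every $\beta\ge1$. Previously these quantities were known only for $r=2$.

## 1 Introduction

Bootstrap percolation goes back to the work of Chalupa, Leath and Reich [5] on disordered magnets. Some vertices of a graph $G$ are infected at the outset, and the infection passes to every vertex that has $r$ infected neighbors. A set that eventually infects all of $G$ is called *percolating*, and $m(G,r)$ denotes the least size of such a set.

For the hypercube $Q_d=\{0,1\}^d$ and fixed $r$, Balogh and Bollobás conjectured that $m(Q_d,r)\sim\frac1r\binom d{r-1}$, a value attained by approximate Steiner systems. Morrison and Noel confirmed this with the following bound, stated here in an equivalent form.

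**Theorem 1.1** (Morrison–Noel [13]). *For $d\ge r\ge1$,*
$$m(Q_d,r)\ge \frac wr,\qquad\text{where}\qquad w=\sum_{j=0}^{r-1}(r-j)\binom dj .$$

They showed that the bound, rounded up, is attained for $r=3$, and asked whether the same holds for every $r$ and large $d$. Bérczi and Wagner [4] came close to its second order term by stacking designs on consecutive layers. Noel [14] attained it for $r=4$ and infinitely many $d$.

Bérczi and Wagner also trained a generative model on small percolating sets. For $d=13$ and $r=4$ their search returned about a thousand sets of the optimal size $122$. This raises the question of how rich the family of optimal sets is. Let $N(d,r)$ be the number of percolating sets of size $m(Q_d,r)$. Listing the vertices of one such set takes
$$d\cdot m(Q_d,r)=(1+o(1))\binom dr$$
bits. How many of these bits can be chosen freely?

For $r=2$ the answer is one half. Balogh and Bollobás [1] showed that a random set of density $p\le2^{-d}$ percolates with probability $2^{d^2/4+o(d^2)}p^{d/2+O(1)}$. Balogh, Bollobás and Morris [2] sharpened this, and their estimates determine $N(d,2)$ up to a constant factor. Such estimates are the main step in finding the critical probability for $r=2$. They rely on the fact that the $2$-neighbor process evolves by merging subcubes, which fails for $r\ge3$. Chen and Yang [6] recently found the order of the logarithm of the critical probability for every fixed $r$, but we know of no earlier asymptotics for $\log N(d,r)$ with $r\ge3$.

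In this note we show that the proportion of free bits is $1/r$ for every $r$.

## 2 The main results

A set is *closed* if no vertex outside it has $r$ neighbors in it. We write $[A]$ for the smallest closed set containing $A$, so $A$ percolates when $[A]=Q_d$. The members of $A$ are called *seeds*.

Throughout, $r\ge2$ is fixed, $q=r-1$, and $d\to\infty$. Vertices are identified with subsets of $\{1,\dots,d\}$, and $S+a$ and $S-a$ denote adding and removing an element. Logarithms are binary, and $\tilde O$ hides a fixed power of $\log d$.

### 2.1 Two counting theorems

**Theorem 2.1.** *For every fixed $r\ge2$,*
$$\log N(d,r)=\Big(\frac1r+o(1)\Big)\binom dr .$$

**Theorem 2.2.** *Fix $r\ge2$ and $\beta\ge1$. Let $A$ contain each vertex of $Q_d$ independently with probability $p=2^{-\beta d+o(d)}$. Then*
$$\log\mathbb P(A\text{ percolates})=-\Big(\beta-\frac1r+o(1)\Big)\binom dr .$$

The lower bounds come from the following construction.

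**Proposition 2.3.** *For large $d$ there are at least $2^{(1/r-o(1))\binom dr}$ percolating sets of size $\lceil w/r\rceil$.*

As a by-product, $m(Q_d,r)=\lceil w/r\rceil$ for large $d$, which answers the question of Morrison and Noel. The upper bounds are the harder part. They come from the next statement, which is proved in Section 3.

**Proposition 2.4.** *Fix $0<\alpha\le1$, and let $s=O(d^q)$. The number of sets $A\subseteq Q_d$ of size $s$ with $|[A]|\ge2^{\alpha d}$ is at most*
$$2^{\,ds-(\alpha^q-1/r)\binom dr+o(d^r)}.$$

### 2.2 New constructions using lattice tilings

We begin with the layered coverings suggested in [4], corrected so that nothing is wasted. We then replace almost all seeds of the top layer by seeds with many free coordinates. For $r=2$ these are the seeds of the sequentially spanning sets in [1, 2].

A *facet* of a set is a subset with one element fewer. A family of $j$-sets is *sparse* if every $(j-1)$-set lies in $\tilde O(1)$ of its members. In that case every $i$-set with $i<j$ lies in $\tilde O(d^{j-1-i})$ members. In the next two lemmas, $1\le j\le q$.

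**Lemma 2.5.** *Let $\mathcal S$ and $\mathcal B$ be sparse families of $j$-sets and $(j+1)$-sets respectively, and let $\nu:\mathcal S\to\{0,\dots,r\}$. There is a family $\mathcal E$ of $(j+1)$-sets, disjoint from $\mathcal B$, such that*

- *each member of $\mathcal E$ has exactly one facet in $\mathcal S$;*
- *each $T\in\mathcal S$ lies in exactly $\nu(T)$ members, and every other $j$-set in at most one;*
- *the facets of the members form a sparse family.*

*Proof.* Suppose every $(j-1)$-set lies in at most $\Delta=\tilde O(1)$ members of $\mathcal S$. We choose the sets $T+y$ greedily, subject to the following cap when $j\ge2$. For each $(j-2)$-set $U$ and each $y$, at most $r^3\Delta$ of the choices with $T\supset U$ add the element $y$.

Under this cap every $(j-1)$-set lies in $O(\Delta)$ chosen sets, so their facets form a sparse family. Consider the next choice for some $T$. Only $\tilde O(1)$ elements $y$ have $y\in T$ or $T+y\in\mathcal B$, or give a facet other than $T$ that is in $\mathcal S$ or already used. Each $U$ is involved in at most $r\Delta d$ choices, so the cap excludes at most $\binom j2d/r^2<d/2$ further elements. Hence a choice is always available. ∎

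The next lemma uses the sum construction of Graham and Sloane [8].

**Lemma 2.6.** *Let $\mu$ map the $j$-sets to $\{0,\dots,r\}$, with $\mu=r-j$ outside a sparse family $\mathcal S$. There is a family $\mathcal B$ of $(j+1)$-sets, called blocks, such that every $j$-set $T$ lies in at most $\mu(T)$ blocks. The family $\mathcal L$ of those $T$ that lie in fewer than $\mu(T)$ blocks is sparse and disjoint from $\mathcal S$.*

*Proof.* Apply Lemma 2.5 to $\mathcal S$ with $\nu=\mu$ to obtain $\mathcal E$. Let $\mathcal S^+$ consist of $\mathcal S$ and the facets of members of $\mathcal E$. Label the ground set by a uniformly random bijection with $\mathbb Z_d$. Call a $(j+1)$-set a *regular block* if it has no facet in $\mathcal S^+$ and its label sum lies in $\{0,\dots,r-j-1\}$. Let $\mathcal B$ consist of $\mathcal E$ and the regular blocks.

No $j$-set lies in more than $r-j$ regular blocks. It suffices to show that, for some labeling, those lying in fewer form a sparse family.

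Fix a $(j-1)$-set $U$ and a permitted sum $\gamma$. For $b\notin U$, let $y$ be the element whose label brings the sum of $U+b$ to $\gamma$. The map $b\mapsto y$ is injective. There are $O(1)$ elements $b$ with $y\in U+b$, and $\tilde O(1)$ with $U+b$ or $U+y$ in $\mathcal S^+$. For any other $b$, the set $U+b+y$ is regular unless $U-a+b+y\in\mathcal S^+$ for some $a\in U$.

For fixed $a$, at most $\Delta d$ pairs $\{b,y\}$ outside $U$ satisfy $U-a+b+y\in\mathcal S^+$, where $\Delta=\tilde O(1)$. Those with the required label sum are disjoint. Given the labels of $U$, any $k=\tilde O(1)$ disjoint pairs all have that sum with probability at most $(2/d)^k$. So $k$ such pairs exist with probability at most $(2\Delta)^k/k!$, which is at most $d^{-2r}$ for $k=\lceil11\Delta+2r\log d\rceil$. A union bound over $U,\gamma,a$ finishes the proof. ∎

**Lemma 2.7.** *Suppose $[A]$ contains all sets of size less than $q$.*

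*(a) If $[A]$ contains all $q$-subsets of $Z$, then it contains all subsets of $Z$.*

*(b) Let $S$ be a $q$-subset of $Z$, and suppose all other $q$-subsets of $Z$ lie in $[A]$. If $[A]$ contains $Z$ or some $Z+a$, then $S\in[A]$.*

*Proof.* Part (a) holds because a set of size at least $r$ has at least $r$ facets. For (b), let $S\subseteq Y\subseteq Z$. By (a), the $q$ sets $Y-b$ with $b\in S$ lie in $[A]$. So $Y$ is infected as soon as one set directly above it is, and the infection descends to $S$. ∎

*Proof of Proposition 2.3.* **The lower layers.** Put $A_0=\{\emptyset\}$ and $A_1=H_1=\emptyset$. Given disjoint sparse families $A_j,H_j$ of $j$-sets, define
$$\mu_j(T)=\begin{cases}0&T\in A_j,\\ r-j+1&T\in H_j,\\ r-j&\text{otherwise.}\end{cases}$$
Lemma 2.6, with $\mathcal S=A_j\cup H_j$, gives families $\mathcal B_j$ and $\mathcal L_j$. If $j<q$, put $A_{j+1}=\mathcal B_j$. Then apply Lemma 2.5 to $\mathcal L_j$ to obtain $H_{j+1}$, disjoint from $A_{j+1}$, such that every $T\in\mathcal L_j$ lies in exactly $r-j$ members of $A_{j+1}\cup H_{j+1}$. Both new families are sparse.

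Let $\sigma_j=\sum_T\mu_j(T)$ and $\sigma_0=0$. For $1\le j\le q$ we have $\sigma_{j-1}=j|A_j|+|H_j|$, and hence $\sigma_j-\sigma_{j-1}=(r-j)\binom dj-r|A_j|$. Summing over $j$ and using $\sigma_q=r|\mathcal B_q|+|\mathcal L_q|$ gives
$$w=r\sum_{j=0}^q|A_j|+r|\mathcal B_q|+|\mathcal L_q|.\tag{1}$$

Take $A_0\cup\dots\cup A_q\cup\mathcal B_q$ as provisional seeds. Only regular blocks of $\mathcal B_q$ will be removed later, and we claim that the other seeds already infect all sets of size less than $q$.

Let $1\le j<q$, and suppose all sets of size less than $j$ are infected. A $j$-set outside $\mathcal L_j$ is a seed or lies in at least $r-j$ seeds of size $j+1$, so it is infected. A member of $H_{j+1}$ has $j$ facets outside $\mathcal L_j$ and lies in $r-j$ non-regular blocks of $\mathcal B_{j+1}$, so it is infected too. Now every member of $\mathcal L_j$ has $r$ infected neighbors. This proves the claim.

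**The tiles.** Rename the ground set so that the regular blocks of $\mathcal B_q$ have sum $0$ modulo $d$. Call a $q$-set *regular* if it lies in one of them. The irregular $q$-sets form a sparse family, so all but $\tilde O(d^{q-1})$ of the $r$-sets with sum $0$ are regular blocks.

Let $n=\lfloor d/\log d\rfloor$, and let $V$ be the set of residues $-n,\dots,n$. Remove all regular blocks disjoint from $V$, and let $\mathcal R$ be the family of their facets. Thus $\mathcal R$ consists of the regular $q$-sets $S$ with $S\cap V=\emptyset$ and $-\sum S\notin V$. It contains all but $o(d^q)$ of the $q$-sets.

Consider integer vectors $t=(t_1,\dots,t_q)$ with
$$t_1\ge2,\qquad t_{i+1}\ge t_i+3,\qquad t_q\le d,\qquad \sum_i it_i\equiv0\pmod r.$$
The *tile* at $t$ consists of $\{t_1,\dots,t_q\}$ and the $q$ sets obtained from it by lowering one element by $1$. These are pieces of the classical tiling of $\mathbb Z^q$ by semicrosses: for $s_1<\dots<s_q$, the residue of $\sum is_i$ modulo $r$ identifies the only possible $t$. In particular, tiles are disjoint.

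Keep the tiles contained in $\mathcal R$, and call their members *tiled*. For each kept tile add the seed
$$Z_t=W_t\cup\bigcup_{i=1}^q\{t_i-1,t_i\},\qquad\text{where }W_t\subseteq\{1,\dots,t_1-2\}\text{ is arbitrary.}$$

If $S\in\mathcal R$ is untiled, then its vector $t$ violates one of the inequalities, or its tile contains an irregular set, or $-\sum S$ or an element of $S$ is next to $V$. So there are $\tilde O(d^{q-1})$ such sets. Together with $\mathcal L_q$ they form the family of *leftovers*. By (1), $r$ times the current number of seeds, plus the number of leftovers, equals $w$.

**Absorbing the leftovers.** Split the leftovers into groups of $r$, padding the last group with repetitions, and treat the groups in turn. For a group $S_1,\dots,S_r$, choose $y_1,\dots,y_r$ independently and uniformly from $\{1,\dots,\lfloor n/r\rfloor\}$. Put
$$Y=\{y_1,\dots,y_r\},\qquad a_i\equiv y_i-\sum_k y_k\pmod d,\qquad R_i=Y-y_i+a_i\subseteq V.$$
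A $q$-subset of $R_i\cup S_i$ that meets both $R_i$ and $S_i$ is called *mixed*. With probability $1-o(1)$ the following hold.

1. The $y_k$ are distinct, and no $y_k$ or $a_k$ lies in any $S_i$.
2. Each $R_i$ is a regular block not used for an earlier group, and none of its facets was mixed for an earlier group.
3. All mixed sets of this group are regular.

Indeed, any $\ell\le q$ of the random elements defining $R_i$ take prescribed values with probability $\tilde O(d^{-\ell})$. The first condition fails with probability $\tilde O(1/d)$. The second excludes $\tilde O(d^{q-1})$ values of $R_i$. For the third, if $1\le\ell<q$, then each $(q-\ell)$-subset of $S_i$ lies in $\tilde O(d^{\ell-1})$ irregular sets.

Fix such a choice. Replace the $r$ seeds $R_i$ by the $r+1$ seeds $Y$ and $R_i\cup S_i$. After the last group, our list of seeds has length $\lceil w/r\rceil$.

**Percolation.** The facets of every seed of size $r$ are infected. We show by induction on the groups that each $S_i$ and all facets of each $R_i$ are infected.

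A mixed set is regular and meets $V$. By conditions 1 and 2, its block is still a seed or was used for an earlier group. So the mixed set is infected. The set $R_i-a_i$ is infected as a facet of $Y$. Lemma 2.7(b), applied to $(R_i\cup S_i)-a_i$, now infects $S_i$. Applied to $(R_i\cup S_i)-b$ for $b\in R_i$, it then infects $R_i-b$. Hence all untiled $q$-sets are infected.

For tiled sets we use induction on the sum of the elements. Let $S$ belong to the tile at $t$. Put $Z=Z_t$ if $S=\{t_1,\dots,t_q\}$, and $Z=Z_t-t_i$ if $t_i$ was lowered. Any other $q$-subset of $Z$ either contains two consecutive integers, and so is untiled, or has smaller sum than $S$. By Lemma 2.7(b), $S$ is infected. By Lemma 2.7(a), the seeds percolate.

**Counting.** By Theorem 1.1 the list of seeds has no repetitions. The $2q$ largest elements of $Z_t$ determine $t$, so different choices of the sets $W_t$ give different percolating sets. The logarithm of the number of choices is
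$$\sum_t(t_1-2)=\frac1r\sum_{|S|=q}\min S-o(d^r)=\frac1r\binom{d+1}r-o(d^r).\qquad∎$$

## 3 Implementation of the encoding for the upper bound

We prove Proposition 2.4 by giving a short description of $A$. The main step, Proposition 3.5, shows that the process is governed, up to small errors, by an ordering of the $q$-subsets of coordinates. Such an ordering takes only $O(d^q\log d)$ bits to record. It determines regions of the cube whose logarithmic sizes sum to at most about $\binom dr$. Most seeds that are expensive to describe lie near $r$ of these regions, with different regions for different clusters of seeds. This gives the factor $1/r$.

### 3.1 Polynomials

Let $\mathcal P_j$ be the space of real polynomial functions of degree at most $j$ on $Q_d$, and put $h_j(Y)=\dim\mathcal P_j|_Y$. We use the known bound [11, 3]
$$|Y|\ge2^k\quad\Longrightarrow\quad h_j(Y)\ge\sum_{i\le j}\binom ki\qquad(k\text{ a nonnegative integer}).\tag{2}$$
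The version over $\mathbb F_2$ suffices, since the real rank of an integer matrix is at least its rank modulo $2$. In particular, $h_1(Y)\ge\log|Y|$.

We also use the polynomial method of Hambardzumyan, Hatami and Qian [9]. Fix algebraically independent reals $c_1,\dots,c_d$. In the algebra of maps $Q_d\to\mathbb R[x]$, let
$$z_i(v)=v_i(x-c_i),\qquad L=\operatorname{span}\{1,x,z_1,\dots,z_d\}.$$
A product of subspaces means the span of the products of their elements. If $f\in L^j$, then every $f(v)$ has degree at most $j$, and
$$f(u)(c_i)=f(v)(c_i)\quad\text{whenever }uv\text{ is an edge in direction }i.\tag{3}$$
Taking the coefficient of $x^j$ maps $L^j$ onto $\mathcal P_j$, so $\dim L^j|_Y\ge h_j(Y)$. Put $\rho(Y)=\dim L^q|_Y$. This function is monotone and submodular.

**Lemma 3.1.** *(a) $h_q(Y)\le\rho(Y)=\rho([Y])\le r|Y|$.*

*(b) If $u$ has $q$ neighbors in $Y$, then $\rho(Y\cup\{u\})\le\rho(Y)+1$. If equality holds, then $h_q(Y\cup\{u\})>h_q(Y)$.*

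*Proof.* Let $f\in L^q$ vanish on $Y$. By (3), each neighbor of $u$ in $Y$ gives a different root of $f(u)$. With $r$ such neighbors we get $f(u)=0$, which gives (a). With $q$ such neighbors, $f(u)$ is determined by its coefficient of $x^q$, which gives (b). ∎

The next lemma is a linear form of Plünnecke's inequality. The proof is that of Petridis [15], which Lecouvey [12] adapted to field extensions.

**Lemma 3.2.** *Let $G$ and $L\ni1$ be finite-dimensional subspaces of a commutative algebra, with $\dim GL\le n$. For all $K\ge1$ and $j\ge1$ there is a subspace $G'\subseteq G$ of codimension at most $n/K$ with $\dim G'L^j\le K^jn$.*

*Proof.* Take $G'\subseteq G$ of largest dimension with $\dim G'L^j\le K^j\dim G'$. Since $\dim G'\le n$, it suffices to bound its codimension. Suppose a complement $G_1$ has dimension greater than $n/K$. Choose a nonzero subspace $H\subseteq G_1$ minimizing $\kappa=\dim HL/\dim H$. Then $\kappa<K$.

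We claim that $\dim HJL\le\kappa\dim HJ$ for every finite-dimensional $J$. Add the basis vectors $y$ of $J$ one at a time, and put $H_0=\{f\in H:fy\in HJ\}$ for the current $J$. Adding $y$ raises $\dim HJ$ by $\dim H-\dim H_0$. It raises $\dim HJL$ by at most
$$\dim HL-\dim H_0L\le\kappa(\dim H-\dim H_0).$$
This proves the claim. Taking $J=L^0,\dots,L^{j-1}$ gives $\dim HL^j\le K^j\dim H$. Now $G'+H$ contradicts the choice of $G'$. ∎

### 3.2 The structure of the process

A *run* is a linearly ordered set $X\subseteq Q_d$ with an initial segment $B$ of size $O(d^q)$, such that every vertex of $X\setminus B$ has at least $q$ earlier neighbors, and all but $O(d^q)$ of them have at least $r$. Fix a run. All estimates below depend only on $r$ and the constants in this definition.

Call $\Sigma$ *thin* if $B\subseteq\Sigma\subseteq X$, every vertex of $\Sigma\setminus B$ has an earlier neighbor in $\Sigma$, and $h_{2r}(\Sigma)=\tilde O(d^q)$.

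Let $\Lambda$ be the Euclidean space with orthonormal basis $(e_S)$ indexed by the $q$-sets. For $v\in Q_d$ and $\xi\in\mathbb R^d$, define a vector $e(v)$ and a diagonal operator $D_\xi$ by
$$e(v)=\sum_{S\subseteq v}e_S,\qquad D_\xi e_S=\Big(\sum_{i\in S}\xi_i\Big)e_S.$$

A *filtration* is an increasing family of subspaces $F=(F_v)_{v\in X}$. Operations on filtrations are performed for each $v$ separately. Write $F\lesssim F'$ if there is a **single** subspace $P$, of dimension $O(d^q/\log d)$, with $F_v\subseteq F'_v+P$ for all $v$. This relation is transitive, and it is preserved by linear maps and by sums of boundedly many filtrations. For $\Sigma\subseteq X$ put
$$E(\Sigma)_v=\operatorname{span}\{e(u):u\in X\setminus\Sigma,\ u\preceq v\}.$$

**Lemma 3.3.** *(a) Let $F_1\subseteq F_2\subseteq\cdots$ be subspaces, and let $y_i\in F_i+P$. Call $i$ exceptional if $y_i\notin F_i+\operatorname{span}\{y_j:j<i\}$. There are at most $\dim P$ exceptional indices, and every $y_i$ lies in $F_i+\operatorname{span}\{y_j:j\le i\text{ exceptional}\}$.*

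*(b) If $T$ is linear and $TF\lesssim F'$, then $F\lesssim F\cap T^{-1}F'$.*

*Proof.* (a) Choose $p_i\in P$ with $y_i-p_i\in F_i$. If $i$ is exceptional, then $p_i$ is not in the span of the earlier $p_j$. The last assertion follows by induction.

(b) Choose a basis $\phi_1,\phi_2,\dots$ of $\bigcup F_v$ such that every $F_v$ is spanned by an initial segment. Let $v_i$ be the first vertex with $\phi_i\in F_{v_i}$. Apply (a) to the vectors $T\phi_i$ and the spaces $F'_{v_i}$. After subtracting a combination of exceptional $\phi_j$ with $j\le i$, each $\phi_i$ lies in $F_{v_i}\cap T^{-1}F'_{v_i}$. So the exceptional $\phi_j$ span a suitable error space. ∎

**Lemma 3.4.** *For every thin $\Sigma$ there is a thin $\Sigma'\supseteq\Sigma$ such that $D_\xi E(\Sigma')\lesssim E(\Sigma)$ for every $\xi\in\mathbb R^d$.*

*Proof.* Write $E=E(\Sigma)$. For $a\in\Lambda$ let $f_a=\sum_Sa_S\prod_{i\in S}z_i\in L^q$. Then
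$$f_a(v)=\langle a,e(v)\rangle x^q-\langle a,D_ce(v)\rangle x^{q-1}+\cdots.\tag{4}$$
Split $X$ into the $O(d^q)$ intervals on which $E_v$ is constant. Append empty intervals so that there are $2^J-1$ of them, with $J=O(\log d)$. Let $X_t$ be the union of the first $t$ intervals, and let $\Gamma_t$ be the orthogonal complement of $\{e(v):v\in X_t\setminus\Sigma\}$. The spaces $\Gamma_t$ decrease with $t$.

**A small space containing all products.** We claim that there is a space $\mathcal W$ of maps $X\to\mathbb R[x]$, of dimension $\tilde O(d^q)$, with the following property. For all $t$, all $a\in\Gamma_t$ and all $\ell\in L$, the map $g=f_a\ell$ agrees on $X_t$ with a member of $\mathcal W$.

Mark every vertex with fewer than $r$ earlier neighbors. Also mark $v\in\Sigma$ if evaluation at $v$, as a functional on $\mathcal P_r$, is independent of the evaluations at earlier vertices of $\Sigma$. There are $\tilde O(d^q)$ marked vertices.

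Let $v\in X_t$ be unmarked. If $v\notin\Sigma$, the coefficient of $x^r$ in $g(v)$ is zero by (4). If $v\in\Sigma$, it is a fixed linear combination of the corresponding coefficients at earlier vertices. By (3), the earlier neighbors also prescribe $r$ values of $g(v)$. Since $\deg g(v)\le r$, it follows that $g(v)$ is given by a linear rule in the earlier values of $g$. This rule does not depend on $t$, $a$ or $\ell$. Take $\mathcal W$ to consist of all maps with values of degree at most $r$ that obey these rules. Its members may be chosen freely at the marked vertices and are then determined, which proves the claim.

**Confining the supports.** Put $K=(1+d^{-q}\dim\mathcal W)\log^2d=\tilde O(1)$. Starting from $Z=\emptyset$ and $P=0$, we enlarge $Z\subseteq X$ and $P\subseteq\Lambda$ in $J$ rounds until, for every $t$,
$$f_a\text{ vanishes on }X_t\setminus Z\quad\text{for all }a\in\Gamma_t\cap P^\perp.\tag{5}$$
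Once this holds for some $t$, further enlargements preserve it.

Round $i$ treats simultaneously the odd multiples $t$ of $2^{J-i}$. For such $t$, the index $t^-=t-2^{J-i}$ is zero or has been treated already. With $Z$ and $P$ as at the start of the round, put
$$G_t=\{f_a|_{X_t\setminus Z}:a\in\Gamma_t\cap P^\perp\},\qquad n_t=\dim\mathcal W|_{X_t\setminus Z}-\dim\mathcal W|_{X_{t^-}\setminus Z}.$$
The members of $G_t$ vanish on $X_{t^-}\setminus Z$, so the claim gives $\dim G_tL\le n_t$. The intervals $(t^-,t]$ are disjoint, so $\sum_tn_t\le\dim\mathcal W$.

By Lemma 3.2 there is $G'_t\subseteq G_t$ of codimension at most $n_t/K$ with $\dim G_t'L^{2r}\le K^{2r}n_t$. Let $Y_t$ be the union of the supports of its members. A generic $g\in G'_t$ is nonzero at every vertex of $Y_t$, so
$$h_{2r}(Y_t)\le\dim L^{2r}|_{Y_t}=\dim gL^{2r}\le K^{2r}n_t.$$
Add $Y_t$ to $Z$. Add at most $n_t/K$ vectors to $P$ to force the restriction of $f_a$ into $G'_t$. Now (5) holds for $t$. After all rounds,
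$$\dim P\le J\dim\mathcal W/K=O(d^q/\log d),\qquad h_{2r}(Z)\le JK^{2r}\dim\mathcal W=\tilde O(d^q).$$

**The new thin set.** Let $\Sigma'$ consist of $\Sigma$ and all $v\in X$ such that $f_a(v)\ne0$ for some $a\perp E_v+P$. By (5), $\Sigma'\subseteq\Sigma\cup Z$.

Suppose $v\in\Sigma'\setminus\Sigma$, with witness $a$. By (4), the nonzero polynomial $f_a(v)$ has degree less than $q$. As $v$ has $q$ earlier neighbors, (3) shows that $f_a(u)\ne0$ for one of them. Since $E_u\subseteq E_v$, we have $u\in\Sigma'$. Thus $\Sigma'$ is thin.

For $v\in X\setminus\Sigma'$, (4) gives $D_ce(v)\in E_v+P$. This proves the lemma for $\xi=c$.

By Lemma 3.3(a), the least dimension of an error space for a given $\xi$ equals the number of exceptional vertices for the sequence $D_\xi e(v)$, $v\in X\setminus\Sigma'$. That number is determined by ranks of matrices over $\mathbb Q[\xi]$. It is therefore the same for all $\xi$ with algebraically independent coordinates. Every vector in $\mathbb R^d$ is a difference of two such vectors, and the lemma follows. ∎

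We now pass from approximate invariance under the operators $D_\xi$ to exact invariance. The statement is in the spirit of results on almost invariant subspaces [10]. Here, however, one error space must serve a whole filtration.

**Proposition 3.5.** *Every run has a thin set $\Sigma$ and a filtration $M$, with each $M_v$ spanned by some of the basis vectors $e_S$, such that*
$$E(\Sigma)\lesssim M\lesssim E(\emptyset).$$

*Proof.* Starting from $\Sigma_0=B$, apply Lemma 3.4 repeatedly to obtain thin sets $\Sigma_0\subseteq\dots\subseteq\Sigma_{2q}$. Put $E^i=E(\Sigma_i)$. Then $E^{i+1}\subseteq E^i$, and $D_\xi E^{i+1}\lesssim E^i$ for all $\xi$.

Let $\mathcal D_j$ be the span of all products of at most $j$ operators $D_\xi$. For $0\le j\le q$ we construct a filtration $U^j$ with
$$E^{q+j}\lesssim U^j,\qquad\mathcal D_jU^j\lesssim E^{q-j}.$$
Take $U^0=E^q$. Given $U=U^j$ with $j<q$, put $F=\mathcal D_jU$. Choose a generic $\xi$, so that for every $v$ the map $F_v\to\Lambda/F_v$ induced by $D_\xi$ has the largest possible rank. Set
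$$U^{j+1}=U\cap D_\xi^{-1}U,$$
where $D_\xi^{-1}$ denotes the preimage. Both $E^{q+j+1}$ and $D_\xi E^{q+j+1}$ are $\lesssim U$. So Lemma 3.3(b), with $T=(\mathrm{id},D_\xi)$ and $F'=U\oplus U$, gives $E^{q+j+1}\lesssim U^{j+1}$.

For the other relation we use an observation of Flanders [7]. If $T_0$ has maximum rank in a linear space of linear maps, then every $T$ in that space maps $\ker T_0$ into $\operatorname{im}T_0$. Otherwise $T_0+\varepsilon T$ would have larger rank for small $\varepsilon\neq0$. In our setting this says that
$$D_\eta(F\cap D_\xi^{-1}F)\subseteq F+D_\xi F\qquad\text{for every }\eta.$$
The operators commute, so $\mathcal D_jU^{j+1}\subseteq F\cap D_\xi^{-1}F$. Therefore
$$\mathcal D_{j+1}U^{j+1}\subseteq F+D_\xi F\lesssim E^{q-j-1},$$
which completes the induction.

Finally, the projection onto $e_S$ is the product of the $q$ operators $D_\xi$ in which $\xi$ is a unit coordinate vector indexed by an element of $S$. So $\mathcal D_q$ consists of all diagonal operators. Take $M=\mathcal D_qU^q$ and $\Sigma=\Sigma_{2q}$. ∎

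### 3.3 The encoding

*Proof of Proposition 2.4.* Fix an integer $k\ge2$, on which implicit constants may depend. Let $A$ be one of the sets to be counted.

**Clusters.** Take a maximal family of disjoint $k$-subsets of $A$, each of diameter at most $4k$, and let $B$ be their union. Apply the merging procedure of [1] to $A\setminus B$. That is, start with its vertices as subcubes, and repeatedly replace two subcubes at distance at most $2$ by the smallest subcube containing both.

A subcube formed from $i$ seeds has dimension at most $2i-2$. The first subcube formed from at least $k$ seeds would have dimension below $4k$, contrary to the choice of $B$. So we end with subcubes $C$ of dimension below $2k$, at mutual distances at least $3$. The nonempty sets $A_C=(A\setminus B)\cap C$ have size less than $k$ and partition $A\setminus B$.

**Building a run.** Start with $X=[B]$, in order of infection. Call $u\notin X$ *available for $C$* if $u\in[X\cup A_C]$, and $u$ has $q$ neighbors in $X$ and a neighbor in $C\setminus X$. As long as such a pair exists, append $u$ to $X$, *charge* it to $C$, and then append the rest of the closure in order of infection.

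A vertex of $C$ joins $X$ once $r$ of its neighbors have done so. Hence at most $r|C|$ vertices are charged to $C$, and the final $X$ is a run.

We claim that $[A]\subseteq X\cup\bigcup C$. Let $C^*$ be the part of $C$ infected from $X\cup A_C$ when new infections are allowed only in $C$. It suffices to show that $X\cup\bigcup C^*$ is closed. Suppose a vertex $u$ outside this set has $r$ neighbors in it. One of them lies in some $C^*\setminus X$, and then $u$ has no neighbor in any other subcube. By the definition of $C^*$ we have $u\notin C$, so $u$ has only one neighbor in $C$. But then $u$ is available for $C$, a contradiction.

Thus $|X|\ge2^{\alpha d}-O(d^q)$, and (2) gives
$$\rho(X)\ge(\alpha^q-o(1))\binom dq.\tag{6}$$

Call a charged vertex *useful* if appending it increased $\rho$, and let $n_C$ be the number of useful vertices charged to $C$. As the run is built, $\rho(X\cup A_C)-\rho(X)$ is nonnegative, starts at most at $r|A_C|$, and never increases. It drops by one at each useful vertex charged to $C$. Hence $n_C\le r|A_C|$. Also $\sum_Cn_C=\rho(X)-\rho(B)\ge\rho(X)-r|B|$, so
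$$\sum_C\max(r-n_C,0)\le\sum_C(r|A_C|-n_C)\le rs-\rho(X).\tag{7}$$

**Regions.** Take $\Sigma$ and $M$ from Proposition 3.5, and let $P$ be a common error space for its two relations. By Lemma 3.3(a) there is a set $X^*\subseteq X$ of size $o(d^q)$ such that, with $P^*=\operatorname{span}\{e(v):v\in X^*\}$,
$$e(v)\in M_v+P^*\qquad\text{for all }v\in X\setminus\Sigma.$$
List the $q$-sets as $S_1,S_2,\dots$ in the order in which their basis vectors enter $M$, with those that never enter at the end. Define
$$F_i=P^*+\operatorname{span}\{e_{S_1},\dots,e_{S_i}\},\qquad Y_i=\{v\in Q_d:e(v)\in F_i\setminus F_{i-1}\}.$$

If $Y_i\ne\emptyset$, choose $a$ orthogonal to $F_{i-1}$ but not to $F_i$. The polynomial $\langle a,e(\cdot)\rangle\in\mathcal P_q$ vanishes on $Y_1\cup\dots\cup Y_{i-1}$ and nowhere on $Y_i$. Multiplying it by $\mathcal P_1$ shows that adding $Y_i$ to this union raises $h_r$ by at least $h_1(Y_i)\ge\log|Y_i|$. Consequently
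$$\sum_{Y_i\ne\emptyset}\log|Y_i|\le\dim\mathcal P_r=\binom dr+o(d^r).\tag{8}$$

Call a useful vertex $u$ *bad* if $e(u)\in\operatorname{span}\{e(v):v\prec u\}+P+P^*$. By Lemma 3.1(b), the vector $(1_{S\subseteq u})_{|S|\le q}$ of a useful vertex is independent of those of all earlier vertices. Passing from this vector to $e(u)$ modulo $P+P^*$ is a linear map whose kernel has dimension $o(d^q)$. The bad vertices give independent vectors in this kernel, so there are $o(d^q)$ of them.

Let $u\notin\Sigma$ be useful and not bad, and let $u^-$ be its predecessor. Then $e(u)$ lies in $M_u+P^*$ but not in $M_{u^-}+P^*$. So $u\in Y_{i(u)}$ for an index $i(u)$ whose basis vector enters $M$ exactly at $u$. In particular, **the indices $i(u)$ are distinct**.

**The description.** We first record the following data.

1. *The set $B$.* One vertex of each $k$-set is written in full, and the others relative to it. This takes at most $ds/k+o(d^r)$ bits.
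2. *The set $X^*$ and the ordering of the $q$-sets.* This takes $o(d^r)$ bits and determines all regions $Y_i$.
3. *The set $\overline\Sigma$*, where $\overline Y$ denotes the common zero set of all members of $\mathcal P_{2r}$ vanishing on $Y$. Since $h_{2r}(\overline\Sigma)=h_{2r}(\Sigma)$, (2) gives $\log|\overline\Sigma|=O(\sqrt d)$. List in order the $\tilde O(d^q)$ vertices of $\Sigma\setminus B$ at which $h_{2r}$ increases along $\Sigma$. By thinness, each has a neighbor in $\overline Y$, where $Y$ consists of $B$ and the vertices listed before it. So each takes $O(\sqrt d)$ bits, and $\overline\Sigma$ is determined by $o(d^r)$ bits.

It remains to describe the sets $A_C$. Once a vertex of $C$, or a vertex charged to $C$, is known, $A_C$ takes $O(\log d)$ further bits.

If some useful vertex charged to $C$ lies in $\Sigma$, we specify it within $\overline\Sigma$ using $O(\sqrt d)$ bits. Otherwise, let $I_C$ be the set of indices $i(u)$ of the useful vertices charged to $C$ that are not bad. We may write a vertex of $C$ in full, or name an index $i\in I_C$ and the corresponding vertex of $Y_i$. The cheapest option costs no more than an average of $r$ options, and hence at most
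$$\frac1r\Big(\sum_{i\in I_C}\log|Y_i|+d\max(r-|I_C|,0)\Big)+O(\log d)$$
bits. The sets $I_C$ are disjoint, and there are $o(d^q)$ bad vertices. By (6), (7) and (8), the whole description has length at most
$$\frac1r\binom dr+\frac dr\big(rs-\rho(X)\big)+\frac{ds}k+o(d^r)\ \le\ ds-\Big(\alpha^q-\frac1r\Big)\binom dr+\frac{ds}k+o(d^r).$$
It determines $A$. Since $ds=O(d^r)$ and $k$ is arbitrary, the proposition follows. ∎

### 3.4 Proofs of the theorems

*Proof of Theorem 2.1.* Theorem 1.1 and Proposition 2.3 give the lower bound. For the upper bound, apply Proposition 2.4 with $\alpha=1$ and $s=\lceil w/r\rceil$, noting that $ds\sim\binom dr$. ∎

*Proof of Theorem 2.2.* Put $m=m(Q_d,r)$. For the lower bound we may assume, by monotonicity, that $p\le2^{-d}$. Then $A$ equals a smallest percolating set with probability at least $N(d,r)p^m(1-p)^{2^d}$, which has the required logarithm.

For the upper bound, fix $0<\alpha<1$. We first show that, apart from an event of probability $O(2^{-\beta d^r})$, a percolating $A$ contains a set of size $O(d^q)$ whose closure has at least $2^{\alpha d}$ vertices.

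Let $B$ be the set of seeds within distance $2$ of another seed, and let $n_1=\lceil3\beta d^q\rceil$. If $|B|\ge n_1$, then $A$ contains a set of $n\in\{n_1,n_1+1\}$ vertices, each within distance $2$ of another of them. There are at most $2^{dn/2}d^{O(n)}$ such sets. So this event has probability at most $2^{-\beta d^r}$.

Suppose that $|B|<n_1$ and $A$ percolates. We choose seeds $a_1,a_2,\dots$ for as long as $X_i=[B\cup\{a_1,\dots,a_i\}]$ has fewer than $2^{\alpha d}$ vertices. The seeds outside $B$ are at mutual distances at least $3$, so $X_i\cup A\ne Q_d$. Hence some vertex outside $X_i\cup A$ has $r$ neighbors in this set, and exactly one of them lies outside $X_i$. Take that neighbor as $a_{i+1}$. It is within distance $2$ of $X_i$.

The expected number of sequences $(B,a_1,\dots,a_n)$ of this kind inside $A$ is at most $2^{o(d^r)}(d^22^{\alpha d}p)^n$. This is at most $2^{-\beta d^r}$ for $n=\lceil2\beta d^q/(1-\alpha)\rceil$, which proves the assertion.

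By Lemma 3.1 and (2), a set whose closure has at least $2^{\alpha d}$ vertices has size $s\ge(\alpha^q-o(1))m$. Proposition 2.4 and a union bound over such $s=O(d^q)$ now give
$$\mathbb P(A\text{ percolates})\le O(2^{-\beta d^r})+\sum_sp^s\,2^{\,ds-(\alpha^q-1/r)\binom dr+o(d^r)}\le2^{-(\beta\alpha^q-1/r-o(1))\binom dr}.$$
Letting $\alpha\to1$ completes the proof. ∎

We close with two observations.

1. *Typical optimal sets are spread out.* Let $\gamma<1/2$ have binary entropy $H(\gamma)<1/r$. At most $2^{d+H(\gamma)dm}$ sets of size $m$ lie in a Hamming ball of radius $\gamma d$. By Theorem 2.1, only a $2^{-\Omega(d^r)}$ fraction of the smallest percolating sets do so. Optimal sets confined to the bottom layers of the cube, as design-based constructions are, are therefore very rare.
2. *Larger densities remain open.* For $r\ge3$ our argument does not determine the exponent in Theorem 2.2 when $\beta<1$, because the reduction to $O(d^q)$ seeds is then unavailable.
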